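# The Price of Consistency in Non-Stationary Contextual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns from purchase decisions may be forbidden to change any price by more than $\rho$ between consecutive rounds. Baby, Xu & Wang (2023) proposed this *price consistency* rule as a safety constraint for non-stationary contextual pricing. Their $\tilde O(T^{1/3}C_T^{2/3}\vee 1)$ dynamic regret bound, for horizon $T$ and total variation $C_T$, assumes that the optimal policy is always one legal move away. We remove this assumption and determine the minimax regret, up to logarithmic factors in fixed dimension, for known noise distributions that include the Gaussian and the logistic. Suppose the features are i.i.d. and the optimal policies obey the consistency rule themselves. Then the minimax regret of a *proper* seller is
$$\tilde\Theta\big(T^{1/3}C_T^{2/3}+1/\rho+C_T/\sqrt\rho\big).$$
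In a steadily drifting market the last term is $\sqrt{TC_T}$, so the fast rate is lost. This term disappears for improper sellers, so properness has a polynomial cost. It grows to $C_T/\rho$ for adversarial features. More generally, we find the minimax rate as a function of the ratio between the speeds of the market and the seller. It has a phase transition of width $\rho^{1/4}$ at ratio one. A single algorithm attains all the proper rates without knowing the variation, the speed or the feature model.

## 1 Introduction

In contextual pricing, a seller learns how product features determine valuations by watching which offers are accepted. A drifting market forces the seller to keep revising prices, while customers and regulators may demand that the revisions be gradual. We study how much revenue this conflict costs in the following model.

> **Consistent contextual pricing.** For $t=1,2,\dots,T$:
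> 1. The seller fixes a policy $\pi_t$ that maps features to prices. For $t\ge2$ it must satisfy $\sup_x|\pi_t(x)-\pi_{t-1}(x)|\le\rho$.
> 2. A feature $x_t\in\mathbb R^d$ arrives. The customer's hidden valuation is $y_t=x_t^\top\theta_t^*+N_t$.
> 3. The seller charges $v_t=\pi_t(x_t)$, observes $\mathbb 1_t=\mathbb 1(v_t\le y_t)$ and earns $v_t\mathbb 1_t$.

The noises $N_t$ are i.i.d. with a known distribution. The hidden parameters have total variation at most $C_T$. Dynamic regret is the revenue lost against an oracle that knows every $\theta_t^*$.

**Proper Learning.** Each parameter $\theta$ has a greedy policy $\pi_\theta$, which would be optimal if $\theta$ were the truth. A seller is *proper* if she uses only such policies. Baby et al. (2023) require properness, together with $\theta_t\in\mathcal D_t$ for a convex safe set $\mathcal D_t$. They obtain regret $\tilde O(T^{1/3}C_T^{2/3}\vee1)$, which is also the optimal rate without constraints. Their examples of safe sets are price floors, price caps and price consistency.

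**Constraints That Follow the Seller.** That guarantee assumes $\theta_t^*\in\mathcal D_t$. For floors and caps this is a condition on the market. For consistency, $\mathcal D_t$ is a neighborhood of the seller's own previous policy, so the assumption says that her prices are already within $2\rho$ of optimal. Every feasible algorithm then has regret $O(\rho^2T)$. The question left unanswered is how close a seller can stay when every step taken in a wrong direction uses up part of her allowance.

**Market Speed.** We let the optimal prices move by at most $\lambda\rho$ per round. The central case is $\lambda=1$, which says exactly that the oracle obeys the same rule as the seller. The case $\lambda=\infty$ leaves only the variation budget.

### 1.1 Summary of Contributions

Define $U_T=T^{1/3}C_T^{2/3}+1/\rho$, $\ \varepsilon_+=\min\{(\lambda-1)_+,1\}$, and
$$\varepsilon=\begin{cases}\big(\rho/(1-\lambda)\big)^{1/3}&\text{if }\ \tfrac12\le\lambda\le1-\rho^{1/4},\\ \rho^{1/4}&\text{if }\ |\lambda-1|\le\rho^{1/4},\\ \varepsilon_+&\text{if }\ \lambda\ge1+\rho^{1/4}.\end{cases}\tag{1}$$
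The quantity $\varepsilon$ is the distance by which a proper seller must lag behind a moving market.

1. We give a proper and consistent algorithm, CoPP. Its regret is $\tilde O(U_T+\varepsilon^2C_T/\rho)$ for stochastic features and $\tilde O(U_T+C_T/\rho)$ for adversarial features. It is not told $C_T$, $\lambda$ or the feature model (Sections 3.1 and 3.2).
2. We prove matching lower bounds in every dimension $d\ge2$ and for every noise distribution that we consider (Section 3.3).
3. We show that the minimax regret of improper sellers with stochastic features is $\tilde\Theta(U_T+\varepsilon_+^2C_T/\rho)$. At $\lambda=1$ this can be polynomially smaller than the proper rate (Section 3.4).

Table 1: Minimax dynamic regret under price consistency, for $C_T\le\rho T$ and up to logarithmic factors.

| Features and seller | $\lambda=1/2$ | $\lambda=1$ | $\lambda\ge2$ | General $\lambda$ |
|---|---|---|---|---|
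| Stochastic, improper | $U_T$ | $U_T$ | $U_T+C_T/\rho$ | $U_T+\varepsilon_+^2C_T/\rho$ |
| Stochastic, proper | $U_T$ | $U_T+C_T/\sqrt\rho$ | $U_T+C_T/\rho$ | $U_T+\varepsilon^2C_T/\rho$ |
| Adversarial, either | $U_T+C_T/\rho$ | $U_T+C_T/\rho$ | $U_T+C_T/\rho$ | $U_T+C_T/\rho$ |

**Novelty.** For exp-concave losses on a fixed convex domain, proper learners are now known to attain the same dynamic regret rate as improper ones (Section 1.2). We show that this fails in pricing once the safe set follows the learner. The obstacle is not estimation, since $\theta_t^*$ can still be estimated at the fast rate. To our knowledge, these are the first matching regret bounds for a learner with noisy feedback whose speed limit equals that of the target.

**Summary of techniques.** The exponent comes from a balance. Let $\lambda=1$. A seller who lags by $L$ has about $L/\rho$ observations from which to infer where the market is heading. Her squared angular error is therefore about $\rho/L^3$, and she wastes that fraction of her speed. By cutting corners in a bounded domain she recovers a fraction of about $L$. The two balance at $L=\rho^{1/4}$.

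For the upper bound, we show that a projected step wastes speed only to second order in the estimation error, whatever the shape of the set of legal moves. For the lower bound, the market's direction performs a random walk, and we track the seller's price deficit on the product whose optimal price is rising fastest.

### 1.2 Related Works

**Dynamic Pricing.** Javanmard (2017) studies drifting coefficients with known noise. Baby et al. (2023) obtain the optimal dependence on $T$ and $C_T$, using the likelihood reduction of Xu & Wang (2021), which we also use. Leme et al. (2021) and Feng & Rezaeimoghadam (2026) treat noiseless drifting valuations. Jiang & Zhao (2026) treat drifting generalized linear demand. None of these works determines the cost of a binding limit on price changes.

**Dynamic Regret.** Baby & Wang (2021) prove the $T^{1/3}C_T^{2/3}$ rate for improper exp-concave learning, and Baby & Wang (2022) make it proper on boxes. Recent work covers arbitrary convex domains (Wang et al., 2026; Zhang et al., 2026) and the dependence on dimension (Li et al., 2026). These learners may move freely.

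Badiei et al. (2015) study ramp constraints with predictions of future losses. Wang et al. (2021) bound static regret under a total movement budget. Patel (2026) identifies the order of the total budget needed for sublinear dynamic regret. Our constraint holds in every round, and the transition we find occurs within a vanishing window around equal speeds.

**Pursuit and Evasion.** The closest earlier idea is due to Rote (2003). He shows that an evader whose position is reported with bounded adversarial error can get arbitrarily far from an equally fast pursuer in the Euclidean plane, but not under a polyhedral metric. Vander Hook & Isler (2014) study a version with uncertain bearings. Our lower bound shares Rote's mechanism: a pursuer who must hedge between two directions loses speed. In our problem the errors are statistical, the arena is bounded, and the metric varies with position. Gaining speed by following a shrunken copy of the target's path is a classical device from the lion-and-man problem (Littlewood, 1953).

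## 2 Notations and Problem Setup

This section states the assumptions and records three basic lemmas. They are proved in the appendices.

### 2.1 Symbols and Notations

We write $|\cdot|$ for the Euclidean norm, $\mathrm{Proj}$ for Euclidean projection, and $\mathrm{clip}_\rho$ for projection onto the centered ball of radius $\rho$. Throughout, $0<\rho\le1/3$, $T\ge1/\rho$ and $\lambda\in[1/2,\infty]$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the dimension, the domains, the noise distribution and the feature distribution, but never on $T,C_T,\rho,\lambda$. The notation $\tilde O$ hides such constants and powers of $\log T$.

### 2.2 Technical Assumptions

**Assumption 1** (Domains). The feature set $\mathcal X$ is a compact subset of the unit ball that spans $\mathbb R^d$. The parameter set $\Theta$ is compact and convex, has nonempty interior, contains $0$, and lies in the centered ball of radius $B$. Also, $x^\top\theta\ge0$ on $\mathcal X\times\Theta$.

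**Assumption 2** (Noise). The noise CDF $F$ is known and four times continuously differentiable. Its density $f$ is positive, and $\log F$ and $\log(1-F)$ have strictly negative second derivatives.

The expected revenue at price $v$, when $x^\top\theta^*=u$, is $g(v,u)=v(1-F(v-u))$. Let $J(u)$ be the maximizing price.

**Assumption 3** (Price response). $J'(u)+uJ''(u)>0$ on $[0,B]$.

Features are *stochastic* if they are i.i.d. from an unknown law $P$ on $\mathcal X$ with $\mathbb E[xx^\top]$ nonsingular. They are *adversarial* if they are chosen arbitrarily from $\mathcal X$ based on the past. In both cases $N_t$ is independent of $x_t$ and the past.

### 2.3 Functions and Key Quantities

**Policies.** A policy is a measurable map $\pi:\mathcal X\to[J(0),J(B)]$. The proper policies are $\pi_\theta(x)=J(x^\top\theta)$ for $\theta\in\Theta$. Define
$$\Delta(\theta,\theta')=\sup_{x\in\mathcal X}|\pi_\theta(x)-\pi_{\theta'}(x)|,\qquad\|h\|_\theta=\max_{x\in\mathcal X}J'(x^\top\theta)\,|x^\top h|.$$
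A path in $\Theta$ is *consistent* if each of its steps has $\Delta\le\rho$. A seller must be consistent with probability one.

**Dynamic Regret.** A market is a fixed sequence $\theta_1^*,\dots,\theta_T^*\in\Theta$ with
$$\sum_t\|\theta_{t+1}^*-\theta_t^*\|_1\le C_T,\qquad\Delta(\theta_t^*,\theta_{t+1}^*)\le\lambda\rho\ \text{ for all }t.$$
With $u_t=x_t^\top\theta_t^*$, the regret is $\mathbf{Reg}_T=\mathbb E\sum_t[g(J(u_t),u_t)-g(v_t,u_t)]$. We keep this benchmark for $\lambda>1$, although the oracle then need not be consistent.

**Lemma 2.1.** *$J$ is three times continuously differentiable and $0<J'<1$. For $u\in[0,B]$ and $v\in[J(0),J(B)]$,*
$$c(v-J(u))^2\le g(J(u),u)-g(v,u)\le K(v-J(u))^2.$$

**Geometry.** Assumption 3 ensures that shrinking a path towards a suitable center slows it down.

**Lemma 2.2.** *There are $\kappa\ge1$, $\mu\in(0,1]$ and an interior point $\theta_c$ of $\Theta$ with the following properties. Let $H_s(\theta)=s\theta_c+(1-s)\theta$. For all $\theta,\theta'\in\Theta$, $h\in\mathbb R^d$ and $s\in[0,1]$:*

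*(a) $|h|/\kappa\le\|h\|_\theta\le|h|$ and $|\theta-\theta'|/\kappa\le\Delta(\theta,\theta')\le|\theta-\theta'|$.*

*(b) $\|h\|_\theta\le(1+K|\theta-\theta'|)\|h\|_{\theta'}$ and $\big|\Delta(\theta,\theta')-\|\theta'-\theta\|_\theta\big|\le K|\theta-\theta'|^2$.*

*(c) $(1-s)\|h\|_{H_s(\theta)}\le(1-\mu s)\|h\|_\theta$ and $\Delta(H_s(\theta),H_s(\theta'))\le(1-\mu s)\Delta(\theta,\theta')$.*

**An Unconstrained Predictor.** Let $m_t$ be the iterates of FLH-ONS on the box $[-B,B]^d$, run on the negative log-likelihoods (Appendix A). The point $m_t$ is chosen before $x_t$ arrives. Put $\bar m_t=\mathrm{Proj}_\Theta(m_t)$.

**Lemma 2.3.** *Whatever policies the seller uses, $\mathbb E\sum_t(x_t^\top(m_t-\theta_t^*))^2=\tilde O(T^{1/3}C_T^{2/3}+1)$. For stochastic features, the same bound holds for $\mathbb E\sum_t|\bar m_t-\theta_t^*|^2$.*

### 2.4 Examples

**Noise Distributions.** Assumption 3 holds for every $B$ if the Mills ratio $(1-F)/f$ is convex, because $J$ is then convex (Appendix B.1). This covers Gaussian and logistic noise. It also holds for every $F$ in Assumption 2 when $B$ is small enough.

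**Steady Drift.** Take $\lambda=1$, $\rho=T^{-1/2}$ and $C_T=\sqrt T$. With stochastic features, the minimax regret is $\tilde\Theta(T^{2/3})$ for improper sellers and $\tilde\Theta(T^{3/4})$ for proper sellers. With adversarial features it is $\Theta(T)$. In all three cases the oracle is itself proper and consistent.

## 3 Main Results

Section 3.1 builds a tracker for one lag scale, and Section 3.2 combines such trackers into a pricing algorithm. Section 3.3 proves the lower bounds, and Section 3.4 treats improper sellers.

### 3.1 Tracking Error of CoP

The **Co**nsistent **P**ursuit algorithm (CoP) reads the sales data and outputs a path in $\Theta$. It uses $c_1=\min\{1,\mu/(8B)\}$, a large constant $A_1\ge1$, and a small constant $L_1\le1/(2A_1)$. The last two are fixed in the proof and depend only on $F,\mathcal X,\Theta$.

For a window length $W$ and $t>W$, define
$$\Psi_t(\theta)=\frac1W\sum_{i=t-W}^{t-1}x_i\big(\mathbb 1_i-1+F(v_i-x_i^\top\theta)\big),\qquad\bar\theta_t=\frac1W\sum_{i=t-W}^{t-1}\theta_i^*.$$
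The map $-\Psi_t$ is the gradient of a convex function. The *window estimate* $z_t$ is a minimizer of that function over $\Theta$.

> **Algorithm 1: CoP$(L)$**, for a scale $L\in[\rho^{1/3},L_1]$.
>
> Set $W=\lceil L/\rho\rceil$, $\ D=(1+6\kappa+2BA_1)L$, $\ \tau=\lceil9D/\rho\rceil$, and $t_1=W+1+\lceil\log T/(c_1\rho)\rceil$.
>
> **Anchor path.** Let $r_t=\theta_c$ for $t\le W+1$. For $t>W$, put
> $$s_t=\max\{A_1L,(1-c_1\rho)^{t-W-1}\},\qquad V_t=\{h:\|h\|_{r_t}\le(1-L)\rho\},$$
> $$r_{t+1}=r_t+\mathrm{Proj}_{V_t}\big((H_{s_t}(z_t)-r_t)/W\big).$$
> If this point is outside $\Theta$, set $r_{t+1}=r_t$ instead.
>
> **Output path.** Let $\theta_t=r_t$ for $t\le t_1$. Then repeat:
> 1. *Chase.* Set $\theta_{t+1}=\theta_t+\mathrm{clip}_\rho(\bar m_{t+1}-\theta_t)$ until the first time $t_0$ with $|\theta_{t_0}-r_{t_0}|>8D$.
> 2. *Walk.* Move to the point $r_{t_0}$ in $\tau$ equal steps.
> 3. *Replay.* Set $\theta_t=r_{t-\tau}$ until the first $t\ge t_0+\tau$ with $|r_t-r_{t-\tau}|\le4D$.

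**Qualitative description of CoP.** The anchor pursues a shrunken moving average of the market. Averaging preserves the market's speed limit up to a relative error $O(L)$, and shrinking creates spare speed. The anchor is therefore never far from the truth, but it is also never very accurate. The output follows the accurate predictor $\bar m_t$ for as long as it can. When it falls behind, it retraces the anchor's steps, which are known to be legal.

**Theorem 3.1.** *The output of CoP$(L)$ is always a consistent path in $\Theta$. There are constants $A\ge1$ and $L_0\in(0,L_1]$ such that the following holds. If the features are stochastic, the data come from any consistent seller, and $A\varepsilon\log T\le L\le L_0$, then*
$$\mathbb E\sum_{t=1}^T|\theta_t-\theta_t^*|^2=\tilde O\big(U_T+L^2C_T/\rho\big).$$

*Proof.* Note that $L\le\rho W\le2L$. By Lemma 2.2, each anchor step has $\Delta\le(1-L)\rho+K\rho^2$. This is at most $\rho$ for small $L_1$, because $\rho\le L^3\le L_1^2L$.

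Since $D\ge2\kappa\rho$, a chase ends with $|\theta_{t_0}-r_{t_0}|\le9D$. Hence chase and walk steps have Euclidean length at most $\rho$, and they stay in $\Theta$ by convexity. Replay steps are anchor steps. This proves consistency.

For the error bound, we start with the fact that $z_t$ estimates the window average much more accurately than the lag $L$.

**Lemma 3.2.** *Let the features be stochastic, the seller consistent, $\lambda\le2$, $L\ge\rho$ and $W=\lceil L/\rho\rceil$. With probability at least $1-1/T$, for all $W<t\le T$,*
$$|z_t-\bar\theta_t|\le\delta:=K\big(\sqrt{\rho\log T/L}+L^2\big).$$

The proof is in Appendix B.3. The next lemma shows that this error affects the pursuit only through its square, even if the set of legal moves has corners.

**Lemma 3.3** (Pursuit step). *Let $V,V'\subset\mathbb R^d$ be nonempty, compact and convex. Let $W\ge1$, $\sigma\ge0$ and $q,\xi,e\in\mathbb R^d$. Suppose that*
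$$(W-1)h'+\xi+y'\in WV'\quad\text{for all }h'\in V\text{ and }|y'|\le\sigma.\tag{2}$$
*Then $h=\mathrm{Proj}_V((q+e)/W)$ satisfies*
$$\mathrm{dist}(q+\xi-h,\,WV')\le\Big(\sqrt{\mathrm{dist}(q,WV)^2+|e|^2/W}-\sigma\Big)_+.$$

*Proof of Lemma 3.3.* Let $h_0=\mathrm{Proj}_V(q/W)$, $n=q-Wh_0$ and $y=h_0-h$. Then $|n|=\mathrm{dist}(q,WV)$. The optimality condition for $h$ reads $\langle n+e+Wy,y\rangle\le0$. Therefore
$$|n+y|^2\le|n|^2+2|e||y|-(2W-1)|y|^2\le|n|^2+|e|^2/W.$$
Finally, $q+\xi-h=[(W-1)h_0+\xi]+(n+y)$. By (2), the ball of radius $\sigma$ around the bracketed point lies in $WV'$. ∎

**Lemma 3.4.** *Under the hypotheses of Theorem 3.1, with probability at least $1-1/T$, we have $|r_t-\theta_t^*|\le D$ for all $t\ge t_1$.*

*Proof of Lemma 3.4.* Put $\gamma=L+(1-\lambda)_+$. Since $\varepsilon\le L<1$, definition (1) gives $\lambda\le1+L$. Hence $\lambda\le2$ and $\lambda\le1-\gamma+2L$.

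Definition (1) also gives $\varepsilon^3\max\{\varepsilon,1-\lambda\}\ge\rho$, so $\gamma L^3\ge A^3\rho\log T$. For large $A$ and small $L_0$, it follows that
$$\delta^2\le K(A^{-3}+L_0)\gamma L^2\le\gamma L^2.\tag{3}$$

Work on the event of Lemma 3.2, and let $p_t=H_{s_t}(\bar\theta_t)$. We prove by induction that
$$\mathrm{dist}(p_t-r_t,\,WV_t)\le L\qquad(t>W).\tag{4}$$
At $t=W+1$ both points equal $\theta_c$. Assume (4) at time $t$, so that $|p_t-r_t|\le(1+2\kappa)L$. The constants $K$ in the rest of this proof depend only on $F,\mathcal X,\Theta$, and not on $A_1$.

*The step stays in $\Theta$.* Let $\Theta$ contain the ball of radius $b_c>0$ around $\theta_c$. By convexity it contains the ball of radius $s_tb_c\ge A_1Lb_c$ around $p_t$. The proposed $r_{t+1}$ is within $(1+3\kappa)L$ of $p_t$, so it is accepted once $A_1b_c\ge1+3\kappa$.

*The target is slow.* Write
$$\xi:=p_{t+1}-p_t=(1-s_t)(\bar\theta_{t+1}-\bar\theta_t)+(s_t-s_{t+1})(\bar\theta_{t+1}-\theta_c).$$
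The vector $\bar\theta_{t+1}-\bar\theta_t$ is an average of market steps, all taken within distance $KL$ of $\bar\theta_t$. By Lemma 2.2(b), its $\|\cdot\|_{\bar\theta_t}$-norm is at most $\rho(\lambda+KL)$. The second summand has length at most $2Bc_1\rho s_t\le\rho\mu s_t/4$.

Apply Lemma 2.2(c) and $\lambda\ge1/2$, and then change the base point from $p_t$ to $r_{t+1}$. This gives
$$\|\xi\|_{r_{t+1}}\le\rho\,(\lambda+KL-\mu s_t/4)\le\rho\,(1-\gamma+KL-\mu A_1L/4).$$

*Condition (2) holds.* For $h'\in V_t$, Lemma 2.2(b) gives $\|h'\|_{r_{t+1}}\le(1-L)\rho+K\rho^2$. Thus, for $|y'|\le\rho\gamma$,
$$\|(W-1)h'+\xi+y'\|_{r_{t+1}}\le W(1-L)\rho+\rho L\,(K-\mu A_1/4).$$
Fix $A_1$ so large that the last term is nonpositive. Then (2) holds with $V=V_t$, $V'=V_{t+1}$ and $\sigma=\rho\gamma$.

Now apply Lemma 3.3 with $q=p_t-r_t$ and $e=H_{s_t}(z_t)-p_t$, so that $|e|\le\delta$. By (3),
$$\sqrt{L^2+\delta^2/W}-\rho\gamma\le L+\frac{\rho\,\delta^2}{2L^2}-\rho\gamma\le L.$$
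This proves (4). For $t\ge t_1$ we have $s_t=A_1L$, and so
$$|r_t-\theta_t^*|\le|r_t-p_t|+|p_t-\bar\theta_t|+|\bar\theta_t-\theta_t^*|\le(1+2\kappa)L+2BA_1L+4\kappa L=D.\qquad∎$$

Following the anchor alone could cost $D^2T$. To replace $T$ by $C_T/\rho$, we use a cubic potential. The next lemma is proved in Appendix B.4.

**Lemma 3.5.** *In a Euclidean space, let $y_{t+1}=y_t+\mathrm{clip}_\rho(\hat y_{t+1}-y_t)$ and $d_t=|y_t-y_t^*|$. Then*
$$\rho d_{t+1}^2+d_{t+1}^3-d_t^3\le16\rho\,|\hat y_{t+1}-y_{t+1}^*|^2+3(d_{t+1}+\rho)^2|y_{t+1}^*-y_t^*|.$$

Work on the event of Lemma 3.4, and let $d_t=|\theta_t-\theta_t^*|$. Every chase starts with $d_t\le5D$ and keeps $d_t\le10D$. If it ends, it ends with $d_t>7D$.

Let $M$ be the number of completed chases, and sum Lemma 3.5 over all chase steps. Each completed chase increases $d_t^3$ by at least $D^3$. A final unfinished chase decreases it by at most $(2B)^3$. Hence
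$$\sum_{\text{chase}}d_t^2+\frac{MD^3}{\rho}\le K\Big(\sum_t|\bar m_t-\theta_t^*|^2+\frac{1+D^2C_T}{\rho}\Big).\tag{5}$$

During walks and replays, $d_t\le10D+\kappa\rho\tau\le KD$. The walks therefore cost at most $KM\tau D^2\le KMD^3/\rho$, which (5) controls.

A replay continues past time $t$ only if $|r_t-r_{t-\tau}|>4D$, which forces $|\theta_t^*-\theta_{t-\tau}^*|>2D$. Since $\sum_t|\theta_t^*-\theta_{t-\tau}^*|\le\tau C_T$, this happens at most $\tau C_T/(2D)\le KC_T/\rho$ times. So the replays cost at most $KD^2C_T/\rho$.

The first $t_1$ rounds cost $\tilde O(1/\rho)$, and the failure event contributes $O(1)$ in expectation. Taking expectations and using Lemma 2.3 proves Theorem 3.1. ∎

### 3.2 Dynamic Regret of CoPP

**Co**nsistent **P**ursuit **P**ricing (CoPP) simulates several consistent paths on the same sales data and follows one of them at a time.

> **Algorithm 2: CoPP**
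>
> **Candidates.** Simulate CoP$(L)$ for every power of two $L\in[\rho^{1/3},L_1]$. Also simulate the gradient path, which starts at $\theta_c$ and follows
> $$\theta^0_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t^0-\eta\,x_tx_t^\top(\theta_t^0-m_t)\big),\qquad\eta=\rho/(1+2B\sqrt d).$$
> Give candidate $j$ the score $S_j(t)=\sum_{i\le t}(x_i^\top(\theta_i^j-m_i))^2$.
>
> **Selection.** In round $t$, let $Z_t$ be the smallest power of two that is at least $\max\{1,\min_jS_j(t-1)\}$. Keep the current candidate if its score is at most $Z_t$. Otherwise select a candidate of least score.
>
> **Movement.** Start at $\theta_c$ with any candidate. After each selection, walk straight to $\theta_c$ with steps of length $\rho$, the last possibly shorter. From the arrival time $t'$ onward, play $\theta_t=H_s(\theta_t^j)$, where $j$ is the selected candidate and $s=(1-c_1\rho)^{t-t'}$. Post the policy $\pi_{\theta_t}$.

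**Qualitative description of CoPP.** The scores are observable substitutes for regret. Selection uses the standard doubling method for combining online algorithms (Fiat et al., 1994). A newly selected candidate may be moving at full speed, so the seller approaches it through gradually expanding copies of its path.

**Theorem 3.6.** *CoPP is proper and consistent, and it uses only $F,\mathcal X,\Theta,\rho,T$. For every market:*

*(a) with stochastic features, $\mathbf{Reg}_T=\tilde O(U_T+\varepsilon^2C_T/\rho)$;*

*(b) with adversarial features, $\mathbf{Reg}_T=\tilde O(U_T+C_T/\rho)$.*

*Proof.* The gradient path has steps of length at most $\rho$, so all candidates are consistent. By Lemma 2.2, a step of CoPP after its arrival at $\theta_c$ has $\Delta\le(1-\mu s)\rho+2Bc_1\rho s\le\rho$. Thus CoPP is consistent. Between two selections, the walk and the geometric decay of $s$ give $\sum_t|\theta_t-\theta_t^j|^2\le K/\rho$.

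There are $n=O(\log T)$ candidates, and $Z_t$ takes $O(\log T)$ values. Each candidate is abandoned at most once per value, so there are $O(\log^2T)$ selections. The score that a candidate accumulates while selected is at most $Z_T+K$. Consequently,
$$\sum_t(x_t^\top(\theta_t-m_t))^2\le Kn\big(1+\min_jS_j(T)\big)+K\log^2T/\rho.$$
Lemmas 2.1 and 2.3 now give, for every candidate $j$,
$$\mathbf{Reg}_T=\tilde O\Big(U_T+\mathbb E\sum_t\big(x_t^\top(\theta_t^j-\theta_t^*)\big)^2\Big).\tag{6}$$

For (b), we use the usual tracking argument for gradient descent (see Herbster & Warmuth, 2001). Put $a_t=x_t^\top(\theta_t^0-\theta_t^*)$ and $e_t=x_t^\top(m_t-\theta_t^*)$. Since $\eta\le1$,
$$|\theta_{t+1}^0-\theta_t^*|^2-|\theta_t^0-\theta_t^*|^2\le-2\eta a_t(a_t-e_t)+\eta(a_t-e_t)^2=-\eta(a_t^2-e_t^2).$$
Replacing $\theta_t^*$ by $\theta_{t+1}^*$ in the first term changes it by at most $4B|\theta_{t+1}^*-\theta_t^*|$. Summing yields $\sum_ta_t^2\le\sum_te_t^2+K(1+C_T)/\rho$. With (6) and Lemma 2.3, this proves (b).

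For (a), suppose first that $2A\varepsilon\log T\le L_0$. Since $\varepsilon\ge\rho^{1/3}$, some candidate has $L\in[A\varepsilon\log T,\,2A\varepsilon\log T]$. Apply Theorem 3.1 and (6) to it. Otherwise $\varepsilon\ge c/\log T$, and (a) follows from (b). ∎

### 3.3 Lower Bounds on Consistent Pricing

Write $x(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)$.

**Theorem 3.7.** *Let $d\ge2$, $\mathcal X=\{x\ge0:|x|\le1\}$ and $\Theta=\{\theta\ge0:|\theta|\le B\}$. Let $F$ satisfy Assumptions 2 and 3, and let $P$ be any feature law with nonsingular second moment. There are $c,\rho_0>0$ such that the following holds for all $\rho\le\rho_0$, $T\ge1/\rho$, $0\le C_T\le\rho T$ and $\lambda\in[1/2,\infty]$. Every consistent seller, even one who knows $C_T$, $\lambda$ and $P$, has worst-case regret at least:*

*(a) $c\,(U_T+\varepsilon^2C_T/\rho)$, if she is proper and the features have law $P$;*

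*(b) $c\,(U_T+\varepsilon_+^2C_T/\rho)$, if the features have law $P$ and $P$ has an atom at $x(\pi/4)$;*

*(c) $c\,(U_T+C_T/\rho)$, if the features are adversarial.*

*Proof.* Appendix B.5 proves the bound $cU_T$, parts (b) and (c), and part (a) for $\lambda\ge1+\rho^{1/4}$. Here we prove the main case, which is the term $\varepsilon^2C_T/\rho$ for $\lambda\le1$. The range $1<\lambda\le1+\rho^{1/4}$ follows from $\lambda=1$.

Let $\gamma=\max\{1-\lambda,\rho^{1/4}\}$, so that $\varepsilon=(\rho/\gamma)^{1/3}\le\gamma$. If $\gamma$ is bounded below by a constant, then $\varepsilon^2C_T/\rho\le KC_T\rho^{-1/3}\le KU_T$. If $C_T$ is bounded above by a constant, then again $\varepsilon^2C_T/\rho\le KU_T$. We may therefore assume that $\gamma$ is small and $C_T$ is large. We draw the market at random, independently of the seller, and bound the average regret.

**Step 1: a proper seller cannot raise two nearby prices at full speed.** Write $p(\theta,\varphi)=J(x(\varphi)^\top\theta)$ and
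$$w(\theta,\varphi)=\nabla_\theta p(\theta,\varphi)=J'(x(\varphi)^\top\theta)\,x(\varphi).$$
Because $J\in C^3$,
$$\big|\partial_\varphi^k\big(w(\theta,\varphi)-J'(0)x(\varphi)\big)\big|\le K|\theta|,\qquad k=0,1,2.\tag{7}$$

For $\theta,\theta'\in\Theta$, put $h=\theta'-\theta$, $\ M=\max\{|\theta|,|\theta'|\}$ and $Q(\varphi)=p(\theta',\varphi)-p(\theta,\varphi)$. Integrating (7) along the segment shows that $Q(\varphi)=J'(0)x(\varphi)^\top h+R(\varphi)$, with $|R|,|R''|\le KM|h|$. Since $x(\varphi+a)+x(\varphi-a)=2\cos a\;x(\varphi)$, we get, for angles in $[0,\pi/2]$,
$$Q(\varphi+a)+Q(\varphi-a)\le2\cos a\;Q(\varphi)+Ka^2M|h|,\tag{8}$$
$$|Q(\varphi+a)+Q(\varphi-a)-2Q(\varphi)|\le Ka^2|h|.\tag{9}$$

**Step 2: the market can choose which price rises fastest.** Let $b\le B$ be a small constant. Consider $\varphi\in[\pi/6,\pi/3]$ and $\theta\in\Theta$ in the plane of the first two coordinates, with $|\theta|\le b$. Let $\hat n$ be the unit vector in that plane with $\hat n\perp\partial_\varphi w(\theta,\varphi)$ and $\hat n^\top x(\varphi)>0$. By (7), $|\hat n-x(\varphi)|\le Kb$, so its first two coordinates are positive.

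The function $\psi\mapsto w(\theta,\psi)^\top\hat n$ is within $Kb$ of $J'(0)\cos(\psi-\varphi)$ in $C^2[0,\pi/2]$. For small $b$ it is positive and concave, and its derivative vanishes at $\varphi$. So it is maximized at $\varphi$. Shorter features do not give a larger value, because Assumption 3 implies $\alpha J'(\alpha u)\le J'(u)$ for $\alpha\in[0,1]$. Therefore
$$\nu(\theta,\varphi):=\frac{\hat n}{w(\theta,\varphi)^\top\hat n}\qquad\text{satisfies}\qquad\|\nu\|_\theta=w(\theta,\varphi)^\top\nu=1.$$
The map $\nu$ is bounded and Lipschitz, since $J\in C^3$.

A *market step with angle $\varphi$* is $\theta\mapsto\theta+(\lambda-K_0\rho)\rho\,\nu(\theta,\varphi)$. For a suitable constant $K_0$, Lemma 2.2(b) shows that it has $\Delta\le\lambda\rho$. It raises $p(\cdot,\varphi)$ by at least $\lambda\rho-K\rho^2\ge(1-2\gamma)\rho$, where we used $\rho\le\gamma^4$.

**Step 3: the random market.** For a small constant $c_2$, set
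$$a=8\sqrt\gamma,\qquad W=\lfloor c_2\varepsilon/\rho\rfloor,\qquad n=\lfloor1/(240a^2)\rfloor.$$
For small $\gamma$ we have $a\le\pi/24$ and $W,n\ge1$.

An episode starts at some time $t_0$ with $\theta^*_{t_0}=0$ and $\varphi_0=\pi/4$. For $k=1,\dots,2n$, block $k$ consists of $W$ market steps with angle $\varphi_k$ and ends at time $t_k=t_0+kW$. The block is *active* if $|\varphi_{k-1}-\pi/4|\le\pi/24$. In that case $\varphi_k=\varphi_{k-1}\pm a$, with a fresh fair sign. Otherwise $\varphi_k=\varphi_{k-1}$. After block $2n$, the market retraces its path to $0$.

All angles lie in $[\pi/6,\pi/3]$. Since $2nW\le c_2/\rho$, the market stays in $\Theta$ with $|\theta_t^*|\le b$ when $c_2$ is small. The angles form a martingale with variance at most $2na^2\le1/120$. By Chebyshev's inequality, each block is active with probability at least $1/2$.

In an active block, consider the two continuations given by the two signs. Their distance starts at $0$ and obeys $\delta_{i+1}\le\delta_i+K\rho(\delta_i+a)$, so it stays below $K\rho aW$. By Lemma A.2, the two laws of the block's observations have total variation distance at most
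$$K\rho aW^{3/2}\le K\big(c_2^3\gamma\varepsilon^3/\rho\big)^{1/2}=Kc_2^{3/2}\le1/2.\tag{10}$$

**Step 4: the price deficit drifts upward.** Define
$$d_t=|\theta_t-\theta_t^*|,\qquad D_k=\mathbb E\,d_{t_k},\qquad G_k=p(\theta^*_{t_k},\varphi_k)-p(\theta_{t_k},\varphi_k).$$
Then $|G_k|\le d_{t_k}$. The seller's unused allowance on product $x(\varphi)$ is
$$Y_t(\varphi)=\rho-[p(\theta_{t+1},\varphi)-p(\theta_t,\varphi)]\ge0.$$
Let $Q^*(\varphi)=p(\theta^*_{t_{k-1}},\varphi)-p(\theta_{t_{k-1}},\varphi)$. Step 2 gives
$$G_k-G_{k-1}\ge Q^*(\varphi_k)-Q^*(\varphi_{k-1})-2\gamma\rho W+\sum_{t=t_{k-1}}^{t_k-1}Y_t(\varphi_k).\tag{11}$$

Condition on the seller's random seed, all earlier signs, and the observations before round $t_{k-1}$. This fixes $\varphi=\varphi_{k-1}$, the function $Q^*$, and $\bar d=d_{t_{k-1}}$. By (9), the conditional mean of $Q^*(\varphi_k)-Q^*(\varphi)$ is at least $-Ka^2\bar d$.

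Suppose the block is active. Throughout it, $|\theta_t|\le b+\bar d+\kappa\rho W$, and each of the seller's steps has length at most $\kappa\rho$. Apply (8) to such a step. For small $b$ and $c_2$, every realization satisfies
$$Y_t(\varphi+a)+Y_t(\varphi-a)\ge2\rho(1-\cos a)-K\rho a^2(b+\bar d+\rho W)\ge\rho a^2\big(\tfrac12-K\bar d\big).$$
By (10) and Lemma A.2, the conditional mean of $Y_t(\varphi_k)$ is at least $\rho a^2(\frac18-K\bar d)$. In an inactive block we use $Y_t\ge0$.

Take expectations in (11), using $2\gamma=a^2/32$ and $\rho W\le1$. We obtain
$$\mathbb E[G_k-G_{k-1}]\ge a^2\big(\rho W/32-KD_{k-1}\big).\tag{12}$$

**Step 5: from deficit to regret.** Let $\Sigma=\sum_{k=1}^{2n}D_k$. For $1\le j\le n$, summing (12) over $k=j+1,\dots,j+n$ gives
$$D_j+D_{j+n}\ge na^2\rho W/32-Ka^2\Sigma.$$
Average over $j$ and use $1/480\le na^2\le1/240$. This yields $\Sigma/(2n)\ge c_3\rho W$ for a constant $c_3\in(0,1]$.

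The distance $d_t$ changes by at most $2\kappa\rho$ per round. So the average of $\mathbb E\,d_t$ over the rounds in the disjoint windows $[t_k,\ t_k+c_3W/(4\kappa)]$, $1\le k\le2n$, is at least $c_3\rho W/2$. By Jensen's inequality, the episode has
$$\sum_t\mathbb E\,d_t^2\ge c\,nW\varepsilon^2.$$
By Lemma 2.1 and the nonsingular second moment, its regret obeys the same bound with a smaller $c$.

An episode takes $4nW$ rounds and has variation at most $K\rho nW\le K$. Since $C_T$ is large and $C_T\le\rho T$, we can run at least $cC_T/(\rho nW)$ episodes and then keep the market still. The total regret is at least $c\,\varepsilon^2C_T/\rho$. ∎

*Remark* 3.8 (Order of moves). Baby et al. (2023) let $\theta_t$ depend on $x_t$. The bound just proved survives this change. The estimate of $\sum_t\mathbb E\,d_t^2$ is unaffected, because features carry no information about the signs. Round $t+1$ still costs at least $c\,\mathbb E\,d_t^2-K\rho^2$, and $\rho^2$ is negligible compared with $\varepsilon^2\ge\rho^{2/3}$.

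### 3.4 Extension to Improper Policies

An improper seller can move every price separately, so inequality (8) no longer restricts her. For $\lambda>2$, Theorem 3.6 already matches Theorem 3.7(b). The next result covers the remaining speeds.

**Theorem 3.9.** *With stochastic features and $\lambda\le2$, there is a consistent seller with $\mathbf{Reg}_T=\tilde O(U_T+\varepsilon_+^2C_T/\rho)$.*

*Proof.* Use the window estimate with $L=(\rho\log T)^{1/3}$. On the event of Lemma 3.2, we have $|z_t-\theta_t^*|\le\delta_0:=KL$ for all $t>W$. The seller uses this constant $K$, which requires a lower bound on the least eigenvalue of $\mathbb E[xx^\top]$.

For $t>W$, let $\tilde m_t$ be the projection of $\bar m_t$ onto $\{\theta\in\Theta:|\theta-z_t|\le\delta_0\}$. For $t\le W$, let $\tilde m_t=\bar m_t$. On the same event, $|\tilde m_t-\theta_t^*|\le\min\{2\delta_0,|\bar m_t-\theta_t^*|\}$ for $t>W$. The seller starts from any policy and updates
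$$\pi_{t+1}(x)=\pi_t(x)+\mathrm{clip}_\rho\big(J(x^\top\tilde m_{t+1})-\pi_t(x)\big).$$

Fix $x$. Let $G_t(x)=\pi_{\theta_t^*}(x)-\pi_t(x)$ and $n=\lceil B/\rho\rceil+1$, and take $t>W+n$. The price range has length at most $B$, so one of the last $n$ updates at $x$ was not an increase by $\rho$. Just after the latest such update, the price was at least its target, so the gap was at most $2\delta_0$. Since then the gap has grown by at most $\varepsilon_+\rho$ per round. Together with the symmetric argument, this gives
$$|G_t(x)|\le K(\delta_0+\varepsilon_+).$$

Let $C'$ be the market's actual variation. Summing Lemma 3.5 in one dimension yields
$$\sum_tG_t(x)^2\le K\Big(W+n+\sum_t|\bar m_t-\theta_t^*|^2+(\delta_0^2+\varepsilon_+^2)\,C'/\rho\Big).$$
Since $\lambda\le2$, we have $C'\le\min\{C_T,K\rho T\}$. Thus $\delta_0^2C'/\rho=\tilde O(C'\rho^{-1/3})=\tilde O(T^{1/3}C_T^{2/3})$.

The policy $\pi_t$ is independent of $x_t$, so we may integrate over $x\sim P$ and take expectations. The failure event adds $O(1)$. Lemmas 2.1 and 2.3 finish the proof. ∎

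## 4 Conclusion

We determined the minimax dynamic regret of contextual pricing under price consistency. With stochastic features, consistency costs only an additive $1/\rho$ when the seller is faster than the market by a constant factor. At equal speeds, a proper seller pays a further $C_T/\sqrt\rho$, which an improper seller avoids. With adversarial features, both pay $C_T/\rho$. Our bounds do not identify the optimal dependence on $d$ or the logarithmic factors, and we do not know whether Assumption 3 can be removed.

## A Preliminaries

FLH-ONS is Follow-the-Leading-History with Online Newton Step experts. We use the following published guarantee.

**Theorem A.1** (Baby & Wang, 2022, Theorem 10). *For $\alpha$-exp-concave, $G$-Lipschitz losses $\ell_t$ on $[-B,B]^d$, FLH-ONS outputs points $m_t$ in that box. For every comparator sequence $w_t$ in the box with $\ell_1$ path length at most $C_T$,*
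$$\sum_t[\ell_t(m_t)-\ell_t(w_t)]=\tilde O(T^{1/3}C_T^{2/3}\vee1).$$
*The constants depend on $d,B,G,\alpha$. The algorithm does not need $C_T$.*

*Proof of Lemma 2.3.* Take
$$\ell_t(\theta)=-\mathbb 1_t\log\big(1-F(v_t-x_t^\top\theta)\big)-(1-\mathbb 1_t)\log F(v_t-x_t^\top\theta).$$
As a function of $x_t^\top\theta$ on a bounded interval, this has bounded derivative and second derivative at least $c$. Hence Theorem A.1 applies.

The derivative at $\theta_t^*$ has mean zero given the past and $x_t$. Therefore $\mathbb E[\ell_t(m_t)-\ell_t(\theta_t^*)]\ge c\,\mathbb E(x_t^\top(m_t-\theta_t^*))^2$, which proves the first claim. For stochastic features, $m_t$ is independent of $x_t$. The right side is then at least $c\,\mathbb E|m_t-\theta_t^*|^2\ge c\,\mathbb E|\bar m_t-\theta_t^*|^2$. ∎

The next lemma is Le Cam's two-point method in our setting.

**Lemma A.2.** *Let the features be stochastic, and fix the seller's seed and the past. Suppose two markets differ by at most $\delta$ in each of the next $n$ rounds. Then the laws $\mathbb P_\pm$ of the observations in these rounds satisfy $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le K\delta\sqrt n$.*

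*If this distance is at most $1/2$, and $Y_\pm\ge0$ are functions of the observations with $Y_++Y_-\ge\beta$, then $\frac12(\mathbb E_+Y_++\mathbb E_-Y_-)\ge\beta/4$.*

*Proof.* Purchase probabilities are bounded away from $0$ and $1$ and are Lipschitz in $\theta^*$. Each round thus adds at most $K\delta^2$ to the KL divergence. The chain rule and Pinsker's inequality give the first claim. For the second, integrate $Y_++Y_-$ against $\min(\mathbb P_+,\mathbb P_-)$, which has mass at least $1/2$. ∎

## B Detailed Proofs

### B.1 Proof of Lemma 2.1

The Mills ratio $m=(1-F)/f$ is positive and $C^3$. Since $(\log(1-F))''=m'/m^2$, we have $m'<0$. Also,
$$\partial_vg(v,u)=f(v-u)\,[m(v-u)-v].$$
The bracket has derivative below $-1$ in $v$, and its unique zero is $J(u)$. The implicit function theorem gives $J\in C^3$ and $J'=m'/(m'-1)\in(0,1)$, with $m'$ evaluated at $J(u)-u$.

On the stated compact range, $|\partial_vg|$ lies between constant multiples of $|v-J(u)|$. Integrating proves the lemma.

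If $m$ is convex, then $m'(J(u)-u)$ is nonincreasing in $u$, so $J'$ is nondecreasing. This is the fact used in Section 2.4. ∎

### B.2 Proof of Lemma 2.2

On $[0,B]$, the derivative $J'$ lies in $[c,1]$ and is Lipschitz. Since $\mathcal X$ spans $\mathbb R^d$, we have $\max_x|x^\top h|\ge c|h|$. Parts (a) and (b) follow from the mean value theorem.

By Assumption 3 and compactness, there are $\mu\in(0,1]$ and $u_0>0$ with
$$J'(u)+(u-u_c)J''(u)\ge\mu J'(u)\qquad\text{for }u\in[0,B],\ u_c\in[0,u_0].$$
Since $0\in\Theta$, we can choose an interior point $\theta_c$ with $|\theta_c|\le u_0$.

Fix $x\in\mathcal X$ and $u\in[0,B]$. Put $u_c=x^\top\theta_c$ and $u_\alpha=u_c+\alpha(u-u_c)$. The display implies $\frac{d}{d\alpha}\log(\alpha J'(u_\alpha))\ge\mu/\alpha$ on $(0,1]$. Integrating from $1-s$ to $1$ gives
$$(1-s)J'(u_{1-s})\le(1-s)^\mu J'(u)\le(1-\mu s)J'(u).$$
This proves the first inequality in (c). Integrating over $u$ between $x^\top\theta$ and $x^\top\theta'$ proves the second. ∎

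### B.3 Proof of Lemma 3.2

We may assume that $\log T/W$ is below a small constant. Otherwise the claim follows from the boundedness of $\Theta$.

Fix $t$, and condition on the history before $x_{t-W}$ is drawn. This fixes $\pi=\pi_{t-W}$. For $i$ in the window, consistency gives $|v_i-\pi(x_i)|\le2L$, and the market's speed limit gives $|\theta_i^*-\bar\theta_t|\le4\kappa L$. Taylor expansion yields
$$\Psi_t(\bar\theta_t)=\frac1W\sum_ix_i\zeta_i+\frac1W\sum_if\big(\pi(x_i)-x_i^\top\bar\theta_t\big)\,x_ix_i^\top(\theta_i^*-\bar\theta_t)+O(L^2).$$
Here $\zeta_i=\mathbb 1_i-1+F(v_i-x_i^\top\theta_i^*)$, so the vectors $x_i\zeta_i$ are bounded martingale differences.

The terms of the second sum are conditionally independent and bounded. Their means are $\Gamma(\theta_i^*-\bar\theta_t)$ for one fixed matrix $\Gamma$, so the means add up to zero.

Apply the Azuma–Hoeffding inequality to each coordinate of both sums and to each entry of $W^{-1}\sum_ix_ix_i^\top$. With probability at least $1-T^{-2}$,
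$$|\Psi_t(\bar\theta_t)|\le K\big(\sqrt{\log T/W}+L^2\big)\qquad\text{and}\qquad\frac1W\sum_ix_ix_i^\top\succeq cI.$$

The density $f$ is bounded below on the relevant range, and optimality of $z_t$ gives $\langle\Psi_t(z_t),z_t-\bar\theta_t\rangle\ge0$. Hence
$$c|z_t-\bar\theta_t|^2\le\langle\Psi_t(\bar\theta_t)-\Psi_t(z_t),\,z_t-\bar\theta_t\rangle\le|\Psi_t(\bar\theta_t)|\,|z_t-\bar\theta_t|.$$
A union bound over $t$ completes the proof. ∎

### B.4 Proof of Lemma 3.5

Write $d=|y_t-y_{t+1}^*|$, $\ d'=d_{t+1}$ and $e=|\hat y_{t+1}-y_{t+1}^*|$. Then $|d-d'|\le\rho$.

If $d'\le2e$, then $\rho d'^2+d'^3-d^3\le4\rho d'^2\le16\rho e^2$.

If $d'>2e$, the step did not reach $\hat y_{t+1}$. It therefore had length $\rho$ and direction $\hat y_{t+1}-y_{t+1}$. This direction makes an angle of at most $\pi/6$ with $y_{t+1}^*-y_{t+1}$. Projecting onto the latter gives $d\ge d'+\rho/2$, and so $\rho d'^2+d'^3-d^3\le0$.

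In either case, add the inequality $d^3-d_t^3\le3d^2(d-d_t)\le3(d'+\rho)^2|y_{t+1}^*-y_t^*|$. ∎

### B.5 Remaining Parts of Theorem 3.7

Let $R=J(B)-J(0)>0$. By Lemma 2.1, it suffices to bound squared price errors.

**The term $1/\rho$.** Choose at random between the constant markets $0$ and $Bx(0)$. Their optimal policies are at some distance $c_0>0$ in $L^2(P)$. The first policy is independent of the choice, so with probability at least $1/2$ it is at distance at least $c_0/2$ from the optimal one. It then stays at distance at least $c_0/4$ for $c/\rho$ rounds.

**The term $T^{1/3}C_T^{2/3}$.** This is the rate of Baby et al. (2023). We check that it persists for slow markets. Assume $C_T>0$, and let $n=\lceil(T/C_T)^{2/3}\rceil$. If $n>T/2$, the term is at most $4$ and is covered by $1/\rho$.

Otherwise, split time into blocks of $2n$ rounds and let $\delta=c/\sqrt n$ with $c$ small. In each block, a fair coin decides whether the market stays at $0$ or moves linearly to $\delta x(0)$ and back. Each step has length at most $\delta/n\le cC_T/T\le\rho/2$, so both market constraints hold.

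In at least $n$ rounds of a block, the two optimal policies differ by at least a constant multiple of $\delta$ in $L^2(P)$. By Lemma A.2, each block contributes constant regret. The total is at least $cT/n\ge cT^{1/3}C_T^{2/3}$.

Neither of these arguments uses properness. They also apply in part (c), since an adversary may draw the features from $P$. For the remaining terms we may assume that $C_T$ is large, as otherwise they are $O(1/\rho)$.

**The term $\varepsilon_+^2C_T/\rho$, for $\lambda>1$.** Let $\bar x=x(\pi/4)$. Move the market from $0$ along the ray through $\bar x$, so that the optimal price of $\bar x$ rises by exactly $(1+\varepsilon_+)\rho$ in each of $n=\lfloor R/(2\rho)\rfloor$ rounds. Then retrace the path. Since $\alpha J'(\alpha u)\le J'(u)$ for $\alpha\in[0,1]$, no other price moves faster.

On the way out, the optimal price of $\bar x$ minus the seller's price increases by at least $\varepsilon_+\rho$ per round. The squares of these gaps therefore sum to at least $c\,\varepsilon_+^2\rho^2n^3\ge c\,\varepsilon_+^2/\rho$.

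In part (b), the atom at $\bar x$ turns this sum into regret. In part (a), the absolute gap is at most $|\theta_t-\theta_t^*|$, and the nonsingular second moment does the same. Each episode takes at most $K/\rho$ rounds and has variation at most $K$, so $cC_T$ episodes fit.

**The term $C_T/\rho$ for adversarial features.** Keep all coordinates of $\theta_t^*$ at zero except the second. In each episode, first show the feature $x(0)$ for $\lceil2B/\rho\rceil$ rounds. Meanwhile, move the second coordinate at speed at most $\rho/2$ to $0$ or to $B$, according to a fresh fair coin. The feedback reveals nothing about this coin.

Next, hold the market still and show $x(\pi/2)$ for $\lfloor R/(4\rho)\rfloor$ rounds. With probability at least $1/2$, the first of these prices is at least $R/2$ from optimal. By consistency, all of them are then at least $R/4$ from optimal.

Each episode thus costs $c/\rho$, takes at most $K/\rho$ rounds, and has variation at most $B$. Running $cC_T$ episodes completes the proof. ∎
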